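# Social Learning with Individually Time-Varying Weights: A Sharp Threshold for Guaranteed Almost Sure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the non-Bayesian model in which each agent averages her Bayesian posterior with her neighbors' beliefs. The weights on neighbors vary separately across agents or links, subject to a nonincreasing lower bound $\sigma(t)$ that may tend to zero. We assume finitely many states and signals, positive likelihoods, deterministic weights, self-reliances bounded away from zero, and one positive prior on the truth. We prove that almost sure learning is guaranteed, for all such weights and all signal structures that identify the truth, if and only if $\sum_{r<t}\sigma(r)^{2d}/\log t\to\infty$. On a fixed strongly connected graph, $d=1$ if each agent scales all her links together. If links are scaled separately, $d$ is an explicit graph parameter, equal to the diameter for bidirectional graphs. For the class of uniformly connected switching graphs on $n$ agents, $d=n-1$. The same condition is sharp for correct forecasts, and it yields consensus without identifiability when the weights are ergodic.

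**Keywords** Almost sure convergence, consensus, social learning, social networks, time-varying weights.

## 1 Introduction

People who have followed a question for a long time often pay less attention to what others think. They seldom withdraw in step, however. One person stops listening early, another keeps an open mind, and a third turns away for a while and comes back. It is natural to ask how much attention everyone must retain for the group to find the truth.

Bayesian models of social learning require agents to reason about the origin of each opinion they hear. Non-Bayesian models replace this reasoning by simple rules, such as the averaging of DeGroot [1]. Jadbabaie, et al. [2] combined averaging with Bayesian processing of private signals and proved learning on fixed strongly connected networks. Liu, et al. [3] extended their theorem to the weight matrices $(1-\eta(t))I+\eta(t)A$, where the common parameter $\eta(t)$ is bounded below by a positive constant. They asked how fast the weights may decrease, and what happens on more general time-varying networks.

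Later results allow weights to vanish while keeping the agents comparable. Molavi, et al. [4] study rules in which pooling precedes the Bayesian step. They assume that all weights on neighbors have the order of one sequence $\lambda_t$ with $t\lambda_t\to\infty$. A common scale is also assumed by Uribe and Jadbabaie [5], for log-linear pooling on switching graphs, and by Oukaci, et al. [6], for heterogeneous pooling rules. For the rule considered here, the closest work is that of Parasnis, et al. [7]. They allow random networks with long disconnected stretches, but require Class $\mathcal P^*$, in which every agent's social power stays above a positive constant. These hypotheses can fail as soon as one agent withdraws faster than the others.

In this paper, we drop comparability and determine exactly which nonincreasing lower bounds can then replace the constant in [3]. When each agent has her own parameter $\eta_i(t)\ge(t+1)^{-\alpha}$, almost sure learning is guaranteed if and only if $\alpha<1/2$. This holds on every strongly connected network with positive self-reliances, so the threshold $1/t$ for a common scale does not persist. We also find the exact conditions for link-specific weights and for switching graphs. These results contain the consensus and learning statements of [3]. They do not contain those of [4–7], but treat a regime that those papers exclude.

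The main difficulty is that convergence of a weighted average of beliefs says little about an agent whose social power vanishes. We instead bound the expected error of each agent, using a fractional moment and a change of measure. This method comes from the study of disordered polymers [8], as does the idea of a change of measure that introduces negative correlations [9]. Our version makes repeated signals slightly less likely, which acts against all distinguishable false states at once in the nonlinear dynamics. For the converse we use Kolmogorov's absolute probability sequences, which were applied to social learning in [4, 7].

Section 2 fixes the setting. Section 3 states and proves the results. Section 4 compares a common parameter with individual ones, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

The agents form the set $V=\{1,\dots,n\}$, $n\ge2$. A network is a deterministic sequence of row-stochastic matrices $A(t)=[a_{ij}(t)]$, $t\ge0$. Put $\Phi(t,r)=A(t-1)\cdots A(r)$ and $\Phi(r,r)=I$. The network is *ergodic* if, for each $r$, $\Phi(t,r)$ converges to a matrix with equal rows as $t\to\infty$.

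The graph $G$ of a stochastic matrix $A$ has an arc $i\to j$ when $i\neq j$ and $a_{ij}>0$, that is, when $i$ listens to $j$. It is *bidirectional* if the reverse of each arc is an arc.

Let $G$ be strongly connected, and let $T$ be a spanning tree directed toward its root. Let $d(T,j)$ be the least number of arcs outside $T$ on a directed path from the root to $j$. The *depth* of $G$ is
$$d(G)=\max_{T,j}d(T,j),$$
where $T$ ranges over the trees with all possible roots. Exponents of this kind are familiar from Freidlin–Wentzell theory [10].

Clearly $1\le d(G)\le\operatorname{diam}G$, and a directed cycle has depth one. A bidirectional graph has $d(G)=\operatorname{diam}G$. Indeed, the arcs of a shortest-path tree decrease the distance from the root, and any other arc increases it by at most one.

### 2.2 States and Beliefs

The state set $\Theta$ is finite, and $\theta^*$ is the true state. The belief $\mu_{i,t}$ of agent $i$ at time $t$ is a probability distribution on $\Theta$. Priors are deterministic. We assume throughout that $\mu_{j,0}(\theta^*)>0$ for at least one $j$.

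### 2.3 Signals and Signal Structures

The signal profiles $s_t=(s_t^1,\dots,s_t^n)$, $t\ge1$, take finitely many values and are i.i.d. with law $\ell=\ell(\cdot|\theta^*)$. Their coordinates may be arbitrarily dependent. Agent $i$ uses strictly positive likelihoods $\ell_i(\cdot|\theta)$, and $\ell_i(\cdot|\theta^*)$ is the $i$-th marginal of $\ell$. We write $\mathbb P,\mathbb E$ for probability and expectation over signals, and $\mathcal F_t$ for the history up to time $t$.

Let $\overline\Theta_i=\{\theta:\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)\}$ and $\overline\Theta=\bigcap_i\overline\Theta_i$. Define
$$L_i^\theta(s)=\frac{\ell_i(s^i|\theta)}{\ell_i(s^i|\theta^*)},\qquad M_{i,t}=\sum_\theta\mu_{i,t}(\theta)L_i^\theta(s_{t+1}),$$
$$p_{i,t}=\mu_{i,t}(\overline\Theta),\qquad u_{i,t}=1-\mu_{i,t}(\overline\Theta_i).$$
Fix $b\ge2$ such that every $L_i^\theta$ takes values in $[1/b,b]$. Then $M_{i,t}\in[1/b,b]$ and $\mathbb E[M_{i,t}|\mathcal F_t]=1$.

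### 2.4 Definitions of Social Learning

**Definition 2.1** (see [2]) Agent $i$ *forecasts correctly* on a sample path if $\sum_\theta\mu_{i,t}(\theta)\ell_i(\cdot|\theta)\to\ell_i(\cdot|\theta^*)$. She *learns the true state* if $\mu_{i,t}(\theta^*)\to1$.

**Definition 2.2** The agents *reach a consensus* on a sample path if all their beliefs converge to the same limit.

## 3 Social Learning Model with Individually Time-Varying Weights

### 3.1 Belief Updating Rule

As in [2, 3], in period $t$ the beliefs are updated by
$$\mu_{i,t+1}(\theta)=a_{ii}(t)\,\mu_{i,t}(\theta)\frac{L_i^\theta(s_{t+1})}{M_{i,t}}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta).\tag{1}$$

Let $\sigma(t)\in(0,1]$ be nonincreasing. We consider three classes of *admissible* networks, each with an exponent $d$. In the first two, $A$ is a fixed stochastic matrix with positive diagonal and strongly connected graph $G$, and $\delta$ is its least positive entry. The diagonal of $A(t)$ is chosen to make the rows sum to one, so $a_{ii}(t)\ge\delta$.

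- **Model I (agent-specific weights).** For $j\ne i$, $a_{ij}(t)=\eta_i(t)a_{ij}$ with $\sigma(t)\le\eta_i(t)\le1$. Put $d=1$.
- **Model II (link-specific weights).** For $j\ne i$, $a_{ij}(t)=\eta_{ij}(t)a_{ij}$ with $\sigma(t)\le\eta_{ij}(t)\le1$. Put $d=d(G)$.
- **Model III (switching graphs).** Fix $\delta\in(0,1/3]$ and an integer $B\ge1$. All $a_{ii}(t)$ are at least $\delta$. In any $B$ consecutive periods, the arcs $i\to j$ that satisfy $a_{ij}(t)\ge\delta\sigma(t)$ at least once form a strongly connected graph on $V$. Put $d=n-1$.

The theorem of [3] concerns Model I with constant $\sigma$ and $\eta_1=\dots=\eta_n$.

We trace beliefs to their sources with a *backward walk*, independent of the signals. Under $\mathbf P_{k,t}$, with expectation $\mathbf E_{k,t}$, it starts at $X_t=k$ and moves from $X_{r+1}=i$ to $X_r=j$ with probability $a_{ij}(r)$. Period $r$ is a *loop* if $X_r=X_{r+1}$. An even time $r$ is a *pause* at $i$ if $X_r=X_{r+1}=X_{r+2}=i$. Summing (1) over $\overline\Theta$ and iterating gives
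$$p_{k,t''}=\mathbf E_{k,t''}\Big[p_{X_{t'},t'}\prod_{\text{loops }r\in[t',t'')}M_{X_r,r}^{-1}\Big],\qquad t'\le t''.\tag{2}$$

### 3.2 Assumptions and Main Results

Put $\rho(t)=\sigma(t)^d$ and $H(t)=\sum_{r<t}\rho(r)^2$.

**Assumption 3.1** $H(t)/\log t\to\infty$ as $t\to\infty$.

For $\sigma(t)=(t+1)^{-\alpha}$, the assumption says that $\alpha<1/(2d)$.

**Theorem 3.2** *Consider rule* (1) *in the setting of Section* 2. *Fix one of Models* I–III, *together with its parameters.*

(a) *For every admissible network, signal structure and priors, there are $c,C>0$ such that*
$$\mathbb E\big[1-\mu_{i,t}(\overline\Theta)\big]\le Ce^{-cH(t)}\quad\text{for all }i,t.\tag{3}$$

(b) *Suppose that Assumption* 3.1 *holds. On every admissible network, all agents almost surely forecast correctly. If $\overline\Theta=\{\theta^*\}$, they almost surely learn the true state. Whatever $\overline\Theta$ is, they almost surely reach a consensus if the network is ergodic. Ergodicity is automatic in Model* III, *and in Models* I *and* II *when $G$ is bidirectional or $\sum_t\sigma(t)^{n-1}=\infty$.*

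(c) *Suppose that Assumption* 3.1 *fails. Then there are an admissible network and a two-state signal structure with $\overline\Theta=\{\theta^*\}$ such that, from uniform priors, some agent $i$ almost surely satisfies*
$$\liminf_{t\to\infty}\mu_{i,t}(\theta^*)=0<\limsup_{t\to\infty}\mu_{i,t}(\theta^*).$$
*Thus correct forecasting, consensus and learning all fail with probability one.*

Part (a) is a case of a result for general networks. A nonincreasing sequence $\rho(t)\in(0,1]$ is a *contact rate* of a network if there is $K>0$ such that, for all $i,k\in V$ and $0\le r<t$,
$$(t-r)\rho(t)\ge K\quad\Longrightarrow\quad\mathbf P_{k,t}\big(i\in\{X_r,\dots,X_t\}\big)\ge\tfrac12 .$$

**Theorem 3.3** *In the setting of Section* 2, *suppose that a network has contact rate $\rho$ and that $a_{ii}(t)\ge\delta>0$ for all $i,t$. Then* (3) *holds with $H(t)=\sum_{r<t}\rho(r)^2$.*

The proofs need three lemmas. The first uses the matrix-forest formula (see [10, 11]). Let $P$ be an irreducible stochastic matrix, and let $P_{-i}$ be $P$ with row and column $i$ deleted. Give each spanning forest, directed toward its roots, the product of its arc probabilities as weight. The formula states that
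$$\big[(I-P_{-i})^{-1}\big]_{jl}=\frac{\text{total weight of forests with roots }\{i,l\}\text{ in which }j\text{ leads to }l}{\text{total weight of trees with root }i}.\tag{4}$$
The row sums $h^P_j$ of this matrix are the mean hitting times of $i$. We set $h_i^P=0$.

**Lemma 3.4** *In each model, every admissible network has contact rate $\sigma^d$. Under Assumption* 3.1, *it is ergodic in the cases listed in Theorem* 3.2(b).

*Proof* Fix $i$ and $t$. For Models I and II we find $h$ with $0\le h\le C\sigma(t)^{-d}$, where $C$ is independent of $t$, such that
$$(A(r)h)_j\le h_j-1\qquad(j\ne i,\ r<t).\tag{5}$$
By optional stopping, the walk then avoids $i$ on $[r,t]$ with probability at most $\max h/(t-r)$. This gives the contact rate.

In Model I, take $h=h^A/\sigma(t)$.

In Model II, consider the compact set of matrices with all $\eta_{jl}\in[\sigma(t),1]$. It contains $A(r)$ for $r<t$. Choose $P$ in this set to maximize $\sum_jh_j^P$, and take $h=h^P$. If a row violated (5), substituting it into $P$ would give a matrix $P'$ in the set with $\mathbf 1+P'h-h$ nonnegative and nonzero on $V\setminus\{i\}$. Multiplying by $(I-P'_{-i})^{-1}$ would show that $h^{P'}-h$ is nonnegative and nonzero, contrary to maximality. So (5) holds.

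To bound $h$, take a forest with roots $\{i,l\}$, and let $U$ be the component of $l$. Extend the tree on $U$ to a spanning tree $T$ with root $l$. Some simple path from $l$ to $i$ has at most $d$ arcs outside $T$. Stop this path when it first leaves $U$, and redirect its vertices in $U$ along it. The forest becomes a tree with root $i$ and at most $d$ new arcs. The weight of this tree is at least $(\delta\sigma(t))^d$ times that of the forest. Hence (4) gives $h\le C\sigma(t)^{-d}$.

In Model III, each block of $B$ periods lets the walk reach a new agent with one more move, until all agents are reachable. So every entry of $\Phi(t,t-(n-1)B)$ is at least $\delta^{(n-1)B}\sigma(t)^{n-1}$. Repeated trials give the contact rate.

We turn to ergodicity. In each column of $\Phi(t,r)$, the maximum is nonincreasing in $t$ and the minimum is nondecreasing. Multiplication by a stochastic matrix with entries at least $z$ contracts their difference by the factor $1-z$. The last bound therefore gives ergodicity whenever $\sum\sigma^{n-1}=\infty$. This also applies to Models I and II, which lie in Model III with $B=1$ after decreasing $\delta$.

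Assumption 3.1 implies $\sum\sigma^d=\infty$, which settles Model III. It also settles Model II on a bidirectional graph, where all entries of $\Phi(t,t-d)$ are at least $(\delta\sigma(t))^d$.

For Model I on a bidirectional graph, run two independent walks. Suppose they are at $i\ne j$, at distance $D$. The distance decreases with probability at least $\delta^2(\eta_i+\eta_j)$, and increases with probability at most $\eta_i+\eta_j$. With $z=\delta^2/3$, the mean increment of $z^D$ in period $r'$ is therefore at least $z^n\sigma(r')$. Since $z^D\le1$, the walks fail to meet on $[r,t]$ with probability at most $z^{-n}/\sum_{r\le r'<t}\sigma(r')$. This tends to zero, and coupling the walks when they meet proves ergodicity. ∎

We may assume $\overline\Theta\ne\Theta$ in proving Theorem 3.3. On the support of $\ell$, define
$$\psi(s,s')=\frac{\mathbf 1\{s=s'\}}{\ell(s)}-1,\qquad K_0=\max_s\frac1{\ell(s)}.$$
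Then $|\psi|\le K_0$. For independent $s,s'$ with law $\ell$,
$$\mathbb E[f(s)g(s')\psi(s,s')]=\operatorname{Cov}(f(s),g(s)).\tag{6}$$
To *tilt* a pair of signals by $\lambda$ means to give it the density $1-\lambda\psi$ relative to $\ell\otimes\ell$, independently of all other signals. Expectation under a tilted law is denoted by $\widetilde{\mathbb E}$.

For even $t$ and $r\in\{t,t+1\}$, put $v_{i,r}=\mathbb E[(M_{i,r}-1)^2|\mathcal F_t]$. For a fixed path of the walk, let $N_t$ be the product of $M_{X_r,r}$ over its loops $r\in\{t,t+1\}$.

**Lemma 3.5** *There are $c_1\in(0,1]$ and $\lambda_0\in(0,1/(2K_0)]$ with the following property. If $t$ is even and $(s_{t+1},s_{t+2})$ is tilted by $\lambda\in[0,\lambda_0]$, then for every path*
$$\widetilde{\mathbb E}\big[\sqrt{N_t}\,\big|\mathcal F_t\big]\le1-c_1\Big(\sum_{\text{loops }r\in\{t,t+1\}}v_{X_r,r}+\lambda u_{X_t,t}\mathbf 1\{t\text{ is a pause}\}\Big).$$

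*Proof* Condition on $\mathcal F_t$. The case without loops is trivial, and any loop is at the agent $i=X_{t+1}$. Write $(s,s')=(s_{t+1},s_{t+2})$, $a=a_{ii}(t)$, $x_\theta=\mu_{i,t}(\theta)$, $L^\theta=L_i^\theta$, $M=M_{i,t}$ and $M'=M_{i,t+1}$. By (1),
$$M'=a\sum_\theta x_\theta\frac{L^\theta(s)}{M(s)}L^\theta(s')+Y(s'),\qquad Y=\sum_{j\ne i}a_{ij}(t)\sum_\theta\mu_{j,t}(\theta)L^\theta .$$
The variable $N=N_t$ is $M$, $M'$ or $MM'$. It satisfies $\mathbb EN=1$ and $N\le b^2$. With $c_0=1/(8b^2)$,
$$\sqrt N\le\tfrac12(1+N)-c_0(N-1)^2.\tag{7}$$
The tilted density is at least $1/2$, so
$$\widetilde{\mathbb E}\sqrt N\le1-\tfrac\lambda2\,\mathbb E[N\psi]-\tfrac{c_0}2\operatorname{Var}N.\tag{8}$$

If $N=M$, then $\mathbb E[N\psi]=0$. If $N=M'$, then (6) and $\sum_\theta x_\theta(L^\theta)^2\ge M^2$ give
$$\mathbb E[N\psi]=a\Big(\mathbb E\frac{\sum_\theta x_\theta(L^\theta)^2}{M}-1\Big)\ge0.$$
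In both cases (8) proves the claim.

If $N=MM'$, then (6) gives
$$\mathbb E[N\psi]=a\sum_\theta x_\theta\operatorname{Var}L^\theta+\operatorname{Cov}(M,Y).$$
Moreover, $\mathbb E[N|s]=M(s)$ and $\mathbb E[N|s']=aM(s')+Y(s')$. Hence $\operatorname{Var}M\le\operatorname{Var}N$ and $\operatorname{Var}Y\le4\operatorname{Var}N$. Let $\chi>0$ be the minimum of $\operatorname{Var}L_j^\theta$ over all $j$ and $\theta\notin\overline\Theta_j$. Then
$$\mathbb E[N\psi]\ge\delta\chi u_{i,t}-2\operatorname{Var}N.\tag{9}$$
Finally, $\operatorname{Var}N=\operatorname{Var}M+\mathbb E[M^2(M'-1)^2]$ lies between $b^{-2}$ and $b^2$ times $v_{i,t}+v_{i,t+1}$. Taking $\lambda_0\le c_0/4$ and inserting (9) into (8) completes the proof. ∎

Let $F(p)=p^{-1/4}-1$.

**Lemma 3.6** *There is $c_2>0$ with the following property. Let $t'<t''$ be even, $\tau=t''-t'$ and $0<\lambda\le\lambda_0/\tau$. Suppose that all $p_{j,t'}>0$. Tilt $(s_{t+1},s_{t+2})$ by $\lambda$ for each even $t\in[t',t'')$. Let $\mathcal C$ be the event that the walk pauses at every agent within $[t',t'']$. Then*
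$$\widetilde{\mathbb E}\big[F(p_{k,t''})\,\big|\mathcal F_{t'}\big]\le\mathbf E_{k,t''}\big[(1-c_2\lambda\mathbf 1_{\mathcal C})F(p_{X_{t'},t'})\big].$$

*Proof* Condition on $\mathcal F_{t'}$ and write $\mathbf E=\mathbf E_{k,t''}$. Sums over times are restricted to $[t',t'')$. Put
$$g=-\tfrac14\log p_{X_{t'},t'},\qquad\bar g=\mathbf Eg,\qquad U=\exp\Big(\tfrac14\sum_{t\text{ even}}\mathbf E\log N_t\Big),$$
$$\Gamma=\mathbf E\Big[\sum_{\text{loops }r}\min(v_{X_r,r},\lambda)+\lambda\sum_{\text{pauses }t}u_{X_t,t}\Big]\in[0,1].$$
By (2) and Jensen's inequality, $p_{k,t''}^{-1/4}\le e^{\bar g}U$ and $U^2\le\prod_{t\text{ even}}\mathbf E\sqrt{N_t}$.

The bracket in Lemma 3.5 is $\mathcal F_t$-measurable. Averaging that lemma over the walk and conditioning successively gives $\widetilde{\mathbb E}[U^2e^{c_1\Gamma}]\le1$. By the Cauchy–Schwarz inequality,
$$\widetilde{\mathbb E}U\le\big(\widetilde{\mathbb E}e^{-c_1\Gamma}\big)^{1/2}\le1-\tfrac{c_1}4\widetilde{\mathbb E}\Gamma\le1-\tfrac{c_1}8\mathbb E\Gamma.\tag{10}$$
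The last step holds because the total density is at least $(1-\lambda K_0)^{\tau/2}\ge1/2$.

We next bound $\mathbb E\Gamma$ from below. Fix $\theta\notin\overline\Theta$, and put $f_r(j)=\mathbb E\mu_{j,r}(\theta)$ and $e_r(j)=\mathbb E\min(v_{j,r},\lambda)$. With $x=\mu_{j,r}(\theta)$, the Bayesian step changes the mean of $x$ by $\mathbb E[xL_j^\theta(M_{j,r}^{-1}-1)]$. The absolute value of the integrand is at most $b^2x|M_{j,r}-1|$. This is bounded both by $b^4$ and by $\lambda x+b^4(M_{j,r}-1)^2/\lambda$. Conditioning on the last even time not exceeding $r$, we obtain
$$f_{r+1}(j)\ge(1-\lambda)\sum_la_{jl}(r)f_r(l)-\frac{b^4}{\lambda}a_{jj}(r)e_r(j).$$
Since $(1-\lambda)^\tau\ge1/2$, iteration yields
$$\lambda f_t(i)+b^4\,\mathbf E_{i,t}\sum_{\text{loops }r<t}e_r(X_r)\ge\tfrac\lambda2\,\mathbf E_{i,t}\,\mu_{X_{t'},t'}(\theta).$$

Choose $i$ with $\theta\notin\overline\Theta_i$, so that $f_t(i)\le\mathbb Eu_{i,t}$. Apply the last inequality when the walk completes its first pause at $i$, which is a stopping time for the walk. The Markov property gives
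$$b^4\,\mathbb E\Gamma\ge\tfrac\lambda2\,\mathbf E[\mathbf 1_{\mathcal C}\,\mu_{X_{t'},t'}(\theta)].$$
Sum over $\theta\notin\overline\Theta$, and use $1-p_{X_{t'},t'}\ge1-e^{-g}$ and (10). With $\beta=c_1\lambda/(16b^4|\Theta|)\le1$, we get
$$\widetilde{\mathbb E}\,p_{k,t''}^{-1/4}\le e^{\bar g}\Big(1-\beta\,\mathbf E\big[\mathbf 1_{\mathcal C}(1-e^{-g})\big]\Big).\tag{11}$$

Finally, on every path,
$$\big[e^g-e^{\bar g}(1+g-\bar g)\big]+\beta\mathbf 1_{\mathcal C}\,e^{\bar g}(1-e^{-g})\ge\tfrac\beta4\mathbf 1_{\mathcal C}(e^g-1).$$
Indeed, the square bracket is nonnegative, and it is at least $(1-2/e)e^g\ge e^g/4$ when $g\ge\bar g+1$. When $g<\bar g+1$, we have $e^{\bar g}\ge e^g/4$, so the second term suffices. Averaging over the walk and using (11) proves the lemma with $c_2\lambda=\beta/4$. ∎

**Proof of Theorem 3.3** Put $K'=n(K+5)$ and $t_0=0$. Let $t_{m+1}$ be the least even $t>t_m$ with $(t-t_m)\rho(t)\ge K'$, or infinity if there is none. Put $\tau_m=t_m-t_{m-1}$.

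A finite window $[t_{m-1},t_m]$ contains $n$ consecutive intervals of length at least $K/\rho(t_m)+4$. In the $i$-th interval, the walk visits $i$ with at least three steps to spare with conditional probability at least $1/2$. It then stays for three steps, and hence pauses, with probability at least $\delta^3$. Thus in each window, from every starting agent,
$$\mathbf P(\mathcal C)\ge q:=(\delta^3/2)^n.$$
The walk can also visit any agent and stay there. So if $t_1<\infty$, then (2) gives all $p_{k,t_1}$ a deterministic positive lower bound.

By the minimality of the endpoints, $\rho(t)\le2K'/(t-t_m)$ for $t_m+2\le t<t_{m+1}$, and $\rho(t_m)\le2K'/\tau_m$ for $m\ge1$. Hence $H$ is bounded before $t_1$. For $m\ge1$,
$$\sum_{t_m\le t<t_{m+1}}\rho(t)^2\le\sum_{j\ge0}\frac{4K'^2}{\max(j,\tau_m)^2}\le\frac{12K'^2}{\tau_m}.$$
It therefore suffices to prove $\mathbb E(1-p_{k,t})\le Ce^{-cS_m}$ for $t\ge t_m$ and $m\geq1$, where $S_m=\sum_{j=2}^m1/\tau_j$.

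Fix $\kappa\in(0,\lambda_0]$. For $2\le j\le m$, tilt the pairs in the $j$-th window by $\kappa/\tau_j$, and let $\Lambda$ be the total density. By Lemma 3.6, the $j$-th window multiplies $\max_k\widetilde{\mathbb E}F(p_{k,\cdot})$ by at most $1-c_2q\kappa/\tau_j$. Untilted periods do not increase this maximum, because $F$ is convex and $\mathbb E[M_{i,r}^{1/4}|\mathcal F_r]\le1$. Thus
$$\mathbb E[\Lambda F(p_{k,t})]\le Ce^{-c_2q\kappa S_m}.$$
Since $\mathbb E\psi=0$ and $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$, we also have $\mathbb E\Lambda^{-1}\le e^{K_0^2\kappa^2S_m}$. As $1-p\le2\sqrt{F(p)}$,
$$\mathbb E(1-p_{k,t})\le2\big(\mathbb E[\Lambda F(p_{k,t})]\;\mathbb E\Lambda^{-1}\big)^{1/2}\le C\exp\big(-\tfrac12(c_2q\kappa-K_0^2\kappa^2)S_m\big).$$
Choosing $\kappa<c_2q/K_0^2$ completes the proof. ∎

**Proof of Theorem 3.2(a) and (b)** Part (a) follows from Lemma 3.4 and Theorem 3.3.

Under Assumption 3.1, the right side of (3) is summable. Hence $\sum_t(1-p_{i,t})<\infty$ almost surely. This gives correct forecasts, and it gives learning when $\overline\Theta=\{\theta^*\}$.

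Beliefs on states outside $\overline\Theta$ tend to zero. For $\theta\in\overline\Theta$, we follow [3] and write
$$\mu_t(\theta)=\Phi(t,0)\mu_0(\theta)+\sum_{r<t}\Phi(t,r+1)\omega_r,\qquad\omega_{i,r}=a_{ii}(r)\mu_{i,r}(\theta)(M_{i,r}^{-1}-1).$$
The errors satisfy $|\omega_{i,r}|\le b^2(1-p_{i,r})$, so they are almost surely summable. On an ergodic network, dominated convergence shows that $\mu_t(\theta)$ converges to a vector with equal entries. Lemma 3.4 supplies the stated cases of ergodicity. ∎

**Proof of Theorem 3.2(c)** Model III contains Model II on the bidirectional path with arc weights $1/3$, whose depth is $n-1$. So it suffices to treat Models I and II.

Put $\bar\rho(t)=\rho(t)+t^{-1/2}$. Since Assumption 3.1 fails, there are $M_0$ and an infinite set $\mathcal T$ of integers such that
$$\sum_{1\le t<T}\bar\rho(t)^2\le M_0\log T\qquad(T\in\mathcal T).\tag{12}$$

*Step 1: The construction.* We divide the arcs into strong and weak ones. In Model I, the weak arcs are those leaving agent 1. In Model II, choose a tree and an agent attaining $d(G)$. Label the root 1 and that agent 2, and call the tree arcs strong. In both models, every agent has a strong path to 1, and every path from 1 to 2 has at least $d$ weak arcs.

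In a *regular* period, $\eta=1$ on strong arcs and $\eta=\sigma(t)$ on weak arcs. A *withdrawn* period is the same, except that $\eta=\sigma(t)$ on all arcs leaving agent 2. After $n$ regular periods, the walk is at agent 1 with probability at least $\gamma=\delta^n$, wherever it started.

Let $\Theta=\{\theta^*,\theta\}$. Only agent 2 has informative signals. Under $\theta^*$ her signal is a fair sign $s$, with likelihood ratio $L=1+\varepsilon s$. Write $x_{i,t}=\mu_{i,t}(\theta)$. Her Bayesian step maps $x$ to $\mathcal B(x)=xL/(1+\varepsilon sx)$, and
$$|\mathcal B(x)-x|\le\varepsilon x,\qquad\mathbb E\mathcal B(x)-x\ge-\varepsilon^2x^2.\tag{13}$$

Below, $C$ denotes constants that depend only on $A$. Put $\zeta=(1+\varepsilon)/(1-\varepsilon)$. Choose $\varepsilon\le1/8$ so small that
$$\zeta^{2n}(1-\gamma/2)\le1,\qquad\varepsilon^2\le\gamma/n,\qquad C_*\varepsilon^2M_0\le1/8,$$
where $C_*$ is the constant in (17) and also depends only on $A$.

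Let $J=\mathbb E[L\log L]\in(0,\varepsilon^2]$ and $D=7/(J\varepsilon^2)$. Let $r_m$ and $l_m$ be the least multiples of $n$ with
$$r_m\ge(Dm\log m)^2,\qquad l_m\ge(3/J)\log r_m.$$
Then $\Delta_m:=\sqrt{r_{m+1}}-\sqrt{r_m}\sim D\log m$ and $l_m\sim(6/J)\log m$. We use only indices $m\ge m_0$, with $m_0$ sufficiently large. In particular, $l_m\le\varepsilon^2\Delta_{m-1}$ and $r_m+3l_m<r_{m+1}$.

Call $m$ *active* if $\rho(r_m)\le r_m^{-1/4}$. For active $m$, call $[r_m,r_m+3l_m)$ a *block*. The periods in the middle third of each block are withdrawn, and all other periods are regular. This network is deterministic and admissible.

*Step 2: Beliefs are comparable outside the blocks.* Let $R_t=\max_ix_{i,t}/\min_ix_{i,t}$. By (13), $R_{t+1}\le\zeta R_t$. Over $n$ regular periods, every agent gives weight at least $\gamma$ to $x_{1,t}$, so
$$R_{t+n}\le\zeta^n\big(\gamma+(1-\gamma)R_t\big)\le\zeta^{-n}\max(R_t,2).$$
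The last third of a block therefore undoes the possible growth in its middle third. Since $R_0=1$, we have $R_t\le2$ at $t=r_m$, $r_m+l_m$ and $r_m+3l_m$. Outside the blocks, $R_t\le2\zeta^n\le4$.

*Step 3: Agent 2 has little influence.* Choose probability vectors $\pi(t)$ with $\pi(t)^{\mathrm T}=\pi(t+1)^{\mathrm T}A(t)$. Such an absolute probability sequence is obtained from a row of $\Phi(T,t)$ by letting $T\to\infty$ along a diagonal subsequence. We run the walk with these marginals.

Suppose that $1\le t<r_m$ and that the $l_m$ periods starting at $t$ are regular. We claim that
$$\mathbf P(X_t=2)\le C\bar\rho(t).\tag{14}$$
The walk avoids agent 1 during these periods with probability at most $(1-\gamma)^{l_m/n}\le1/r_m$. Otherwise, to be at agent 2 at time $t$, it must leave agent 1 and take $k\le l_m$ steps without returning, at least $d$ of them weak.

There are at most $k^d$ choices for the positions of $d$ weak steps. Each such step has conditional probability at most $\sigma(t)$. Each of the $d+1$ remaining stretches, of length $j$ say, avoids agent 1 with probability at most $(1-\gamma)^{\lfloor j/n\rfloor}$. The total is at most $C\sigma(t)^d\sum_kk^d(1-\gamma)^{k/n}$, which proves (14).

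In particular, (14) holds at all $t\geq1$ outside the blocks. The probability of visiting agent 2 during a block does not depend on row 2 of the matrices in that block. We may therefore compute it as if the block were regular. By (14) and a union bound, it is at most $Cl_m\bar\rho(r_m)$.

*Step 4: The average false belief decays slowly.* Let $y_t=\sum_i\pi_i(t)x_{i,t}$. We show that
$$\sum_{m\text{ active}}y_{r_m}=\infty\quad\text{almost surely.}$$

With $w_t=\pi_2(t+1)a_{22}(t)\le\pi_2(t)$, we have $y_{t+1}=y_t+w_t(\mathcal B(x_{2,t})-x_{2,t})$. Write $y_{t+1}=y_t(1+\xi)$. Outside the blocks, Step 2 and (13) give $|\xi|\le4\varepsilon w_t\le1/2$ and $\mathbb E[\xi|\mathcal F_t]\ge-16\varepsilon^2w_ty_t$. Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $\xi\ge-1/2$,
$$\mathbb E[y_{t+1}^{-1}|\mathcal F_t]\le(1+32\varepsilon^2w_t^2)\,y_t^{-1}+16\varepsilon^2w_t.\tag{15}$$
Here $w_t\le C\bar\rho(t)\le C\bar\rho(t)^2\sqrt t$. So for every constant $z\ge\sqrt t$,
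$$\mathbb E[y_{t+1}^{-1}+z\,|\mathcal F_t]\le\big(1+C\varepsilon^2\bar\rho(t)^2\big)(y_t^{-1}+z).$$

Within a block, paths that avoid agent 2 carry false belief unchanged. Discarding the other paths and using Steps 2 and 3 gives, for $m_0$ large,
$$y_t\ge\big(1-Cl_m\bar\rho(r_m)\big)y_{r_m}\ge\tfrac12y_{r_m}\qquad(r_m\le t\le r_m+3l_m).\tag{16}$$
Also,
$$l_m\bar\rho(r_m)\le\varepsilon^2\Delta_{m-1}\bar\rho(r_m)\le\varepsilon^2\sum_{r_{m-1}\le t<r_m}\bar\rho(t)^2.$$

Put $W_m=y_{r_m}^{-1}+\sqrt{r_m}$, and combine these estimates with $z=\sqrt{r_{m+1}}$. We obtain deterministic $\phi_m\ge0$ such that
$$\mathbb E[W_{m+1}|\mathcal F_{r_m}]\le e^{\phi_m}(W_m+\Delta_m),\qquad\sum_{m<j}\phi_m\le C_*\varepsilon^2\sum_{1\le t<r_j}\bar\rho(t)^2.\tag{17}$$
Thus $W_j\prod_{m<j}e^{-\phi_m}(1+\Delta_m/W_m)^{-1}$ is a nonnegative supermartingale, and it is almost surely bounded.

For large $T\in\mathcal T$, let $j$ be the last index with $r_j\le T$. Since $W_j\ge\sqrt{r_j}$, (12) and (17) give, almost surely,
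$$\tfrac12\log T\le O(1)+\tfrac18\log T+\sum_{m<j}\log(1+\Delta_m/W_m).$$
Each term of the sum is at most $\frac12\log(r_{m+1}/r_m)$. So the terms with $r_m<T^{1/4}$ contribute at most $\frac18\log T+O(1)$. Each remaining term is at most $\Delta_my_{r_m}\le Dy_{r_m}\log T$. Hence
$$\sum_{T^{1/4}\le r_m\le T}y_{r_m}\ge\frac1{4D}-o(1)\qquad(T\in\mathcal T).$$
For large $T$, all indices in this sum are active, because (12) and monotonicity give $(r_m-1)\rho(r_m)^2\le4M_0\log r_m$. As $\mathcal T$ is infinite, the series diverges.

*Step 5: Agent 2 is misled infinitely often.* Fix $Q\ge1$ and a large active $m$. Let $E_m$ be the event that the odds $o_t=x_{2,t}/(1-x_{2,t})$ reach $Q$ during $[r_m+l_m,r_m+2l_m]$. By Step 2 and (16), these odds start at no less than $y_{r_m}/4$.

In a withdrawn period, $x_{2,t+1}\ge(1-\sigma(r_m))\mathcal B(x_{2,t})$. As long as $o_t<Q$, this gives
$$o_{t+1}\ge o_tL\,\frac{1-\sigma(r_m)}{1+2Q\sigma(r_m)}.$$
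Along active indices $l_m\sigma(r_m)\to0$, so the last fraction has $l_m$-th power at least $1/2$. Therefore $E_m$ occurs if the running product of the likelihood ratios reaches $Z=8Q/y_{r_m}$ within the $l_m$ withdrawn periods.

Suppose that $y_{r_m}\ge1/r_m$. Then $\log Z\le Jl_m/2$ for large $m$. If the signals were drawn under $\theta$, the product would reach $Z$ with probability at least $1/2$, by the law of large numbers. When it first does so, it is at most $2Z$. Changing measure at that time shows that the true probability is at least $1/(4Z)$. In all cases, for large active $m$,
$$\mathbb P(E_m|\mathcal F_{r_m})\ge\frac{y_{r_m}-1/r_m}{32Q}.$$

These conditional probabilities have infinite sum, by Step 4 and $\sum1/r_m<\infty$. Since $E_m\in\mathcal F_{r_{m+1}}$, Lévy's conditional Borel–Cantelli lemma shows that infinitely many $E_m$ occur. As $Q$ is arbitrary, $\liminf_t\mu_{2,t}(\theta^*)=0$ almost surely.

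On the other hand, convexity and $\mathbb E[M_{i,t}|\mathcal F_t]=1$ give $\mathbb E[1/p_{i,t}]\le2$ for all $i,t$. By Fatou's lemma, $\limsup_t\mu_{2,t}(\theta^*)>0$ almost surely. ∎

**Remark 3.7** Under Assumption 3.1, the exponent in (3) is optimal over each class up to a constant factor. Make every period regular in the construction above. Step 3 then gives $w_t\le C\rho(t)$, and (15) gives $\mathbb E[1/y_t]\le(t+2)e^{CH(t)}$. By Step 2 and Jensen's inequality,
$$\mathbb E\,x_{i,t}\ge\frac{e^{-CH(t)}}{4(t+2)}.$$

**Remark 3.8** At the critical bound $\sigma(t)=(t+1)^{-1/(2d)}$, we have $H(t)\sim\log t$. By (3), an identifiable truth is still learned in probability on every admissible network. By part (c), an agent can nevertheless become nearly certain of a false state infinitely often.

## 4 Examples

This section shows that the threshold is caused by differences between agents, and that failure does not require an irregular schedule.

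### 4.1 A Common Parameter

For comparison, we record what the submartingale argument of [2, 3] gives when combined with (9). It explains the learning observed in [3] for $\eta(t)=1/t$.

**Proposition 4.1** *In Model* I, *suppose that $\eta_i(t)=\eta(t)$ for all $i$, that $\sum_t\eta(t)=\infty$, and that $\overline\Theta=\{\theta^*\}$. Then all agents almost surely learn the true state.*

*Proof* The positive stationary distribution $\pi$ of $A$ is stationary for every $A(t)$. All $p_{i,n}$ have a deterministic positive lower bound. For $t\ge n$, concavity gives
$$\log p_{i,t+1}\ge\sum_ja_{ij}(t)\log p_{j,t}-a_{ii}(t)\log M_{i,t}.$$
By (7), $-\log M_{i,t}\ge1-M_{i,t}+2c_0(M_{i,t}-1)^2$. Weighting by $\pi$, taking expectations and summing gives $\sum_t\mathbb E(M_{i,t}-1)^2<\infty$.

Inequality (9) holds at odd times as well, and $\mathbb E[N\psi]\le K_0\sqrt{\operatorname{Var}N}$. Hence $u_{i,t}^2\le C\operatorname{Var}(M_{i,t}M_{i,t+1}|\mathcal F_t)$, and so $\sum_t\mathbb Eu_{i,t}^2<\infty$.

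Fix $\theta\ne\theta^*$. The conditional mean change of $\mu_{j,t}(\theta)$ in the Bayesian step equals
$$\mu_{j,t}(\theta)\,\mathbb E\big[(L_j^\theta-M_{j,t})(1-M_{j,t})/M_{j,t}\,\big|\mathcal F_t\big],$$
which is at most $2b^3u_{j,t}^2$ in absolute value. Thus $f_t=\mathbb E\mu_t(\theta)$ satisfies $f_{t+1}=A(t)f_t+e_t$ with $\sum\|e_t\|_\infty<\infty$.

Choose $i$ with $\theta\notin\overline\Theta_i$, so that $f_t(i)\to0$. For $j\neq i$ we have $(A(t)h^A)_j=h_j^A-\eta(t)$. Stopping the walk at $i$ therefore gives
$$f_t(k)\le\frac{\max h^A}{\sum_{r\le r'<t}\eta(r')}+\sup_{r'\ge r}f_{r'}(i)+\sum_{r'\ge r}\|e_{r'}\|_\infty .$$
Letting $t\to\infty$ and then $r\to\infty$ shows that $f_t\to0$. The bounded submartingale $\sum_i\pi_ip_{i,t}$ consequently tends to one almost surely. ∎

### 4.2 One Increasingly Self-Confident Agent

Take two agents with all $a_{ij}=1/2$, and let $\eta_1(t)=(t+1)^{-\alpha}$ and $\eta_2(t)=1$, where $\alpha>0$. Every absolute probability sequence satisfies
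$$\pi_2(t)=\tfrac12\pi_2(t+1)+\tfrac12\eta_1(t)\pi_1(t+1).$$
Iterating gives $\pi_2(t)\le\eta_1(t)$, so this network lies outside Class $\mathcal P^*$. For $\alpha<1/2$, Theorem 3.2 guarantees that an identifiable truth is learned.

**Proposition 4.2** *For each $\alpha>1/2$, there is a two-state signal structure with $\overline\Theta=\{\theta^*\}$ under which, from uniform priors, agent 2 almost surely fails to learn.*

*Proof* Choose $\max(0,1-\alpha)<\beta<\beta'<1/2$. Choose $q\in(0,1/4)$ so small that
$$\nu:=2\beta'\,\frac{\log(1/q)}{\log(1/(4q))}<1.$$
Agent 1 has uninformative signals. Agent 2 has a binary signal, whose rare value has probability $q^2$ under $\theta^*$ and $q$ under $\theta$. Its likelihood ratio satisfies $L\ge1/2$ and $\mathbb E\max(L,1)^2\le2$. Define $x_{i,t}$, $y_t$ and the Bayesian step $\mathcal B$ as before. Constants may now depend on $q$.

The ratio $R_t=x_{2,t}/x_{1,t}$ obeys
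$$R_{t+1}\le\frac{\max(L,1)R_t+1}{2-\eta_1(t)}.$$
Taking $L^2$ norms shows that $\sup_t\mathbb ER_t^2<\infty$.

We also have $\mathcal B(x)\ge x/2$, $|\mathcal B(x)-x|\le Cx$ and $\mathbb E\mathcal B(x)-x\ge-Cx^2$. For large $t$, $y_t\ge x_{1,t}/2$. The calculation leading to (15) then gives
$$\mathbb E[y_{t+1}^{-1}|\mathcal F_t]\le\big(1+C\eta_1(t)^2R_t^2\big)y_t^{-1}+C\eta_1(t)R_t^2.$$

The Robbins–Siegmund theorem [12] concerns nonnegative adapted sequences with $\mathbb E[Z_{t+1}|\mathcal F_t]\le(1+a_t)Z_t+b_t$. It states that $Z_t$ has a finite limit almost surely if $\sum(a_t+b_t)<\infty$ almost surely. It applies to $Z_t=t^{-\beta}/y_t$, because $2\alpha>1$ and $\alpha+\beta>1$. Since $x_{2,t+1}\ge y_t/4$, almost surely $x_{2,t}\ge t^{-\beta'}$ for all large $t$.

While $x_{2,t}\le q$, a rare signal multiplies it by at least $1/(4q)$. So a run of $\lceil\beta'\log t/\log(1/(4q))\rceil$ rare signals, starting at a large time $t$, takes it above $q$. Such a run has probability at least $q^2t^{-\nu}$. These probabilities have infinite sum over consecutive disjoint runs. The second Borel–Cantelli lemma gives $\limsup_tx_{2,t}\ge q$ almost surely. ∎

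In particular, the schedule $1/(t+1)$ leads to learning when both agents follow it, but can prevent learning when only one does.

## 5 Conclusions

For agent-specific weights, link-specific weights and uniformly connected switching graphs, we have determined which nonincreasing lower bounds guarantee almost sure learning under rule (1). The condition is $\sum_{r<t}\sigma(r)^{2d}/\log t\to\infty$. When it holds, the same sum gives the worst-case exponent of the expected error, up to a constant factor.

The condition is necessary for a guarantee over a whole class. A particular network may learn without it, as Proposition 4.1 shows. We have not determined the exact threshold for a prescribed signal structure, and we have not treated vanishing self-reliances or weights that depend on beliefs.

## References

[1] DeGroot M H, Reaching a consensus, *Journal of the American Statistical Association*, 1974, **69**(345): 118–121.

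[2] Jadbabaie A, Molavi P, Sandroni A, and Tahbaz-Salehi A, Non-Bayesian social learning, *Games and Economic Behavior*, 2012, **76**(1): 210–225.

[3] Liu Q, Fang A, Wang L, and Wang X, Social learning with time-varying weights, *Journal of Systems Science and Complexity*, 2014, **27**: 581–593.

[4] Molavi P, Tahbaz-Salehi A, and Jadbabaie A, A theory of non-Bayesian social learning, *Econometrica*, 2018, **86**(2): 445–490.

[5] Uribe C A and Jadbabaie A, On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs, arXiv:1812.09819, 2018.

[6] Oukaci S, Rodríguez Farrés P, and Cerquides J, Non-Bayesian social learning with heterogeneous and time-varying aggregation rules, arXiv:2610.13611, 2026.

[7] Parasnis R, Franceschetti M, and Touri B, Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity, arXiv:2010.06695, 2020.

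[8] Derrida B, Giacomin G, Lacoin H, and Toninelli F L, Fractional moment bounds and disorder relevance for pinning models, *Communications in Mathematical Physics*, 2009, **287**: 867–887.

[9] Giacomin G, Lacoin H, and Toninelli F L, Marginal relevance of disorder for pinning models, *Communications on Pure and Applied Mathematics*, 2010, **63**: 233–265.

[10] Freidlin M I and Wentzell A D, *Random Perturbations of Dynamical Systems*, Springer, New York, 1984.

[11] Pitman J and Tang W, Tree formulas, mean first passage times and Kemeny's constant of a Markov chain, *Bernoulli*, 2018, **24**(3): 1942–1972.

[12] Robbins H and Siegmund D, A convergence theorem for non negative almost supermartingales and some applications, *Optimizing Methods in Statistics*, Academic Press, New York, 1971, 233–257.
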